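\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\def\J{\mathcal{J}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\RR{\mathbb{R}}

\begin{document}

\title{Finite and Unique Low-Rank Matrix Completion \\ via Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Few families of deterministic observation patterns are known to determine a generic matrix of arbitrary rank, whether uniquely or up to finitely many choices. Tsakiris established three such families using Pl\"ucker coordinates, a class of local coordinates on the Grassmannian, and the semicontinuity of fiber dimension. We give short elementary proofs of all three theorems, for every rank and matrix size. Finiteness comes from one Jacobian matrix, which splits into blocks that Hall's marriage theorem shows to be injective. Uniqueness comes from differentiating a polynomial relation among the observed entries along one column. It holds among all completions, not only among generic ones.
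\end{abstract}
}

\maketitle

%%%%%%%%
\section{Introduction} \label{section:intro}

\subsection{Low-Rank Matrix Completion (LRMC)}

In Low-Rank Matrix Completion (LRMC) we see some entries of an $m \times n$ matrix of rank $r$ and wish to recover the others. If the positions are random and the matrix is incoherent, a modest number of entries suffices with high probability \cite{CR09}. Often, however, the positions are dictated by the application or chosen by a designer.

\subsection{Deterministic Patterns}

A fixed pattern of positions raises two questions. Does it leave a generic rank-$r$ matrix with only finitely many completions? Does it leave exactly one? The finitely completable patterns have been described for $r=1$ \cite{SC10} and $r=2$ \cite{Ber17}. For arbitrary rank one relies on sufficient conditions.

\subsection{Related Work}

Pimentel-Alarc\'on, Boston \& Nowak \cite{PBN16} proposed conditions in which the columns are divided into groups, each obeying inequalities of Hall type. The same inequalities had appeared in work of Sturmfels \& Zelevinsky \cite{SZ93}. Building on both papers, Tsakiris \cite{Tsa23} showed that $r$ such groups give finite completability, and that either of two stronger hypotheses gives unique completability. His companion paper \cite{Tsa24} contains a detailed scheme-theoretic proof of finiteness for patterns of minimal size. The condition is not necessary in general \cite{NT25}. The proofs in \cite{Tsa23,Tsa24} are the only earlier ones that we know of in this generality.

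\subsection{Paper Contributions}

The three theorems of this paper are those of \cite{Tsa23}. What we offer is a simpler route to them:
\begin{enumerate}
\item A proof of finite completability that rests on a single system of linear equations.
\item A deduction of unique completability from it by one differentiation.
\end{enumerate}
Beyond linear algebra and basic facts about polynomials, the only result used without proof is Hall's marriage theorem. Several ideas are borrowed, notably Tsakiris's choice of a special matrix, and \S\ref{section:comments} says which.

We state the theorems in \S\ref{section:main} and collect standard facts in \S\ref{section:prelim}. The steps of the argument are formulated in \S\ref{section:observable}, compared with earlier work in \S\ref{section:comments}, and proved in \S\ref{section:proofs}.

%%%%%%%%
\section{Main Results} \label{section:main}

\subsection{Notation}

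Write $[k]=\{1,\dots,k\}$. We assume $1 \le r < m$ and $r \le n$; for $r=m$ the hypotheses below force every entry to be observed. Let $\M$ be the set of real $m \times n$ matrices of rank at most $r$. A matrix $X$ has entries $x_{ij}$ and columns $x_j$. For $\omega \subseteq [m]$, the map $\pi_\omega$ keeps the rows indexed by $\omega$.

A \emph{pattern} is a set $\Omega=\bigcup_{j \in [n]} \omega_j \times \{j\}$, where $\omega_j \subseteq [m]$ lists the observed rows of column $j$. Its part in the columns $\J \subseteq [n]$ is $\Omega_\J$. A \emph{completion} of $X \in \M$ is any $X' \in \M$ that agrees with $X$ on $\Omega$.

A property holds for \emph{generic} $X \in \M$ if there is a polynomial $g$, not identically zero on $\M$, such that it holds for all $X \in \M$ with $g(X) \ne 0$. We use the word in the same way for points of $\RR^d$.

\subsection{Supports of Linkage Matching Fields (SLMF's)}

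\begin{definition}[\cite{SZ93,Tsa23}]
A pattern $\Phi$ with columns $\varphi_1,\dots,\varphi_{m-r} \subseteq [m]$, each of size $r+1$, is an \emph{$(r,m)$-SLMF} if
\begin{equation} \label{eq:SLMF}
\# \bigcup_{k \in \T} \varphi_k \ge \#\T + r
\end{equation}
for every non-empty $\T \subseteq [m-r]$. The pattern $\Omega_\J$ \emph{induces} $\Phi$ if each $\varphi_k$ is contained in some $\omega_j$ with $j \in \J$.
\end{definition}

Since $r$ and $m$ are fixed, we simply say SLMF.

\subsection{The Patterns}

The main theorem concerns finite completability.

\begin{thm} \label{thm:finite}
Let $\#\omega_j \ge r$ for all $j$, and let $[n]$ be partitioned into sets $\J_1,\dots,\J_r$ so that each $\Omega_{\J_\nu}$ induces an SLMF. Then a generic $X \in \M$ has finitely many completions.
\end{thm}

One obtains uniqueness by making the SLMF's coincide, or by adding one more group of columns.

\begin{thm} \label{thm:same}
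In Theorem \ref{thm:finite}, assume that $\Omega_{\J_1},\dots,\Omega_{\J_r}$ induce a common SLMF. Then a generic $X \in \M$ has no completion other than itself.
\end{thm}

\begin{thm} \label{thm:unique}
Let $\#\omega_j \ge r$ for all $j$, and let $[n]$ be partitioned into sets $\J_1,\dots,\J_{r+1}$ so that each $\Omega_{\J_\nu}$ induces an SLMF. Then a generic $X \in \M$ has no completion other than itself.
\end{thm}

These are Theorems 1--3 of \cite{Tsa23}, except that there the last two exclude only other \emph{generic} completions. For patterns of minimal size, the present form of Theorem \ref{thm:same} is in \cite{Tsa24}.

\begin{remark}
Our proofs of Theorems \ref{thm:finite} and \ref{thm:same} work unchanged over any infinite field, with formal derivatives. The proof of Theorem \ref{thm:unique} works over any field of characteristic zero.
\end{remark}

%%%%%%%%
\section{Algebraic Preliminaries} \label{section:prelim}

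This section is standard and does not involve the pattern.

\subsection{Coordinates on $\M$}

For $A \in \RR^{(m-r) \times r}$ and $W \in \RR^{r \times n}$ put
$$ U=\begin{bmatrix} I_r \\ A \end{bmatrix}, \qquad t=(A,W), \qquad X_t=UW.$$
Thus $t$ ranges over $\RR^d$, where $d=r(m+n-r)$. Two facts let us pass between $t$ and $X$.

\smallskip
\noindent\textbf{(F1)} \emph{A polynomial $g$ that vanishes at every $X_t$ vanishes on $\M$.} Indeed, $\M$ consists of the products $LR$ with $L \in \RR^{m \times r}$ and $R \in \RR^{r \times n}$. If the top $r \times r$ block $T$ of $L$ is invertible, then $LR=(LT^{-1})(TR)$ is some $X_t$. So $g(LR)\det T$ is the zero polynomial in $(L,R)$, and hence so is $g(LR)$.

\smallskip
\noindent\textbf{(F2)} \emph{A property of $X_t$ that holds for generic $t$ holds for generic $X \in \M$.} Indeed, suppose it holds whenever $q(t) \neq 0$, where $q \ne 0$. Let $\delta$ be the top left $r \times r$ minor. If $X \in \M$ and $\delta(X) \ne 0$, then the first $r$ rows of $X$ are a basis of its row space, so $X=X_t$ for a unique $t=t(X)$. By Cramer's rule, $\delta(X)\,t(X)$ is polynomial in $X$. Now take $g(X)=\delta(X)^{1+\deg q}\,q(t(X))$.

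\smallskip
By (F1), a product of polynomials vanishes on $\M$ only if one of its factors does. So finitely many generic properties hold together generically. For the same reason the sets $\{g \ne 0\}$ in our definition of \emph{generic} are Zariski dense in $\M$, as required in \cite{Tsa23}.

\subsection{The Jacobian Criterion}

\begin{lem} \label{lem:Jacobi}
Let $f_1,\dots,f_d,q$ be polynomials on $\RR^d$, and suppose that the Jacobian of $f=(f_1,\dots,f_d)$ is invertible at some point. Then there are polynomials $a_0,\dots,a_D$ in $d$ variables such that, as polynomials in $t$,
$$\sum_{\ell=0}^D a_\ell(f)\,q^\ell=0 \qquad \text{and} \qquad a_D(f) \ne 0.$$
\end{lem}
\begin{proof}
The $(N+1)^{d+1}$ monomials in $f_1,\dots,f_d,q$ with exponents at most $N$ lie in a space of dimension $O(N^d)$. For large $N$ they are linearly dependent, which gives the relation with $a_D \neq 0$. After affine changes of coordinates in the source and target of $f$, each $f_k$ is $t_k$ plus terms of degree at least two. Then $a_D(f(t))$ and $a_D(t)$ have the same terms of lowest degree, so $a_D(f) \ne 0$.
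\end{proof}

%%%%%%%%
\section{LRMC via Observable Polynomials} \label{section:observable}

Call a polynomial in the entries of $X$ \emph{$\Omega$-observable} if it involves only the $x_{ij}$ with $(i,j) \in \Omega$. Such a polynomial has the same value at all completions of $X$. Our plan is to find equations with observable coefficients that are valid on the whole of $\M$. Every completion, generic or not, must then solve the same equations.

\myparagraph{The linear system} The inequalities \eqref{eq:SLMF} enter only through the next lemma.

\begin{lem} \label{lem:system}
Let $\bigcup_{j \in \J} \omega_j \times \{j\}$ be any pattern that induces an SLMF and has $\#\omega_j \ge r$ for all $j \in \J$. For generic $A$, any $r$ rows of $U$ are independent, and the linear system
\begin{equation} \label{eq:system}
\pi_{[r]}(y)=0, \qquad \pi_{\omega_j}(y+Uc_j)=0 \quad (j \in \J)
\end{equation}
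in the unknowns $y \in \RR^m$ and $c_j \in \RR^r$ has only the zero solution.
\end{lem}

\myparagraph{Equations for the entries} At a suitable $t$, the Jacobian of the observed entries of $X_t$ splits into $r$ systems of the form \eqref{eq:system}, one for each group of columns. This yields:

\begin{prp} \label{prp:relation}
Let $\Omega$ be as in Theorem \ref{thm:finite}. For each $(i,j) \in [m] \times [n]$ there are $\Omega$-observable polynomials $a_0,\dots,a_D$, with $a_D$ not identically zero on $\M$, such that
\begin{equation} \label{eq:relation}
\sum_{\ell=0}^D a_\ell(X)\,x_{ij}^\ell=0 \qquad \text{for all } X \in \M.
\end{equation}
\end{prp}

\begin{ex}
The running example of \cite{Tsa23} has $r=2$, $m=6$ and, writing sets as strings,
$$(\omega_1,\dots,\omega_5)=(12345,\ 456,\ 24,\ 12456,\ 135).$$
The groups are $\J_1=\{1,2\}$ and $\J_2=\{3,4,5\}$, and the $18 \times 18$ Jacobian splits into square blocks of sizes $8$ and $10$. In the first block, $\omega_1$ forces $c_1=0$ and $\pi_{[5]}(y)=0$. Then $\omega_2$ forces $c_2=0$ and $y=0$, provided rows $4$ and $5$ of $U$ are independent.
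\end{ex}

\myparagraph{Equations for the column space} For uniqueness we need equations that are linear in the unknown entries.

\begin{definition}
An \emph{observable normal} on $\varphi \subseteq [m]$ is a row vector $h$ of $m$ $\Omega$-observable polynomials such that $h$ is zero outside $\varphi$, $h$ is not identically zero on $\M$, and $h(X)X=0$ for all $X \in \M$.
\end{definition}

\begin{prp} \label{prp:normals}
Let $\#\omega_j \ge r$ for all $j$, and suppose that there is an observable normal on each column of some SLMF $\Phi$. Then a generic $X \in \M$ has no completion other than itself.
\end{prp}

For Theorem \ref{thm:same} the normals will be vectors of minors. For Theorem \ref{thm:unique} they will be gradients of \eqref{eq:relation} along column $j$.

%%%%%%%%
\section{Comments on Existing Literature} \label{section:comments}

\myparagraph{What is simplified} The proof of Theorem \ref{thm:finite} in \cite{Tsa23,Tsa24} studies the completions of one special matrix, which is a non-linear problem. The column space of a competing completion is unknown, so it is confined to an open subset of the Grassmannian. There the local coordinates of \cite[Theorem 4.6]{SZ93} give a membership test in Pl\"ucker coordinates. This open set is transported to the determinantal variety, and the semicontinuity of fiber dimension carries the conclusion from the special matrix to a generic one. Over $\RR$, that step is justified through schemes or an algebraic closure. In \cite{Tsa24}, columns with exactly $r$ observations are first removed by a Gr\"obner basis argument.

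Once we differentiate, no competing subspace appears and only \eqref{eq:system} remains. None of the tools just listed is then needed, and no columns require separate treatment.

The proof of Theorem \ref{thm:unique} in \cite{Tsa23} is presented on an example. It compares the finitely many candidate column spaces with the extra columns. That the false candidates fail on an open set is attributed to the theory of constructible sets and fiber dimension. Our proof never examines the candidates, because it reads the true column space off the observations.

\myparagraph{What is borrowed} The point at which we differentiate, a matrix whose columns are constant on each group, is the special matrix of \cite{Tsa23,Tsa24}. Testing finite completability by a Jacobian goes back to \cite{SC10,KTT15}. Specializing such a matrix to block diagonal form is a familiar device in rigidity theory \cite{Whi88}.

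The content of Lemma \ref{lem:system} is known. It is a form of the membership test of \cite{Tsa23}. The system \eqref{eq:system} also belongs to scene analysis, where its generic rank was determined by Whiteley \cite{Whi89}. An equivalent problem was solved for tensor codes in \cite{GHK17}; see \cite{BDGGL} for the dictionary. Our short proof starts from a sparse matrix with non-zero maximal minors, an idea taken from \cite[Proposition 4.1]{SZ93}.

The gradient of a relation among observed entries is what rigidity theory calls a stress, and stresses certify uniqueness in \cite{Con05,KTT15}. Differentiating a minimal polynomial with respect to free parameters is an old device of Kronecker. Redundancy is turned into uniqueness in \cite{JJT16} for semidefinite matrices, and in \cite[Lemma 1.5]{GJJV} for rectangular ones. The latter result asks that finite completability survive the deletion of any one row or column, which Theorem \ref{thm:unique} does not require. For instance, take $m \ge r+2$ and $r+1$ copies of the SLMF $\varphi_k=[r] \cup \{r+k\}$. Deleting the first row leaves only $rn$ observations, which is too few.

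%%%%%%%%
\section{Proofs} \label{section:proofs}

Hall's theorem \cite{Hall35} says that a finite family of finite sets has distinct representatives if, for every $s$, any $s$ of the sets together contain at least $s$ elements.

\subsection{Proofs for \S\ref{section:observable}}

\myparagraph{Proof of Lemma \ref{lem:system}}
Each assertion says that certain matrices, whose entries are polynomials in $A$, have full column rank. A maximal minor that is non-zero for one $A$ is non-zero for generic $A$. So it suffices to find one suitable $A$.

Let $\varphi_1,\dots,\varphi_{m-r}$ be the columns of the induced SLMF. Let $B$ be the $(m-r) \times m$ matrix with distinct indeterminates at the positions $(k,i)$ with $i \in \varphi_k$, and zeros elsewhere. For any $\psi \subseteq [m]$ of size $r$, the sets $\varphi_k \setminus \psi$ have distinct representatives, by \eqref{eq:SLMF} and Hall's theorem. These give a monomial in the minor of $B$ on the columns $[m] \setminus \psi$, and no other term cancels it. We may therefore assign real values to the indeterminates so that all maximal minors of $B$ are non-zero. Then $\ker B$ has dimension $r$, and
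\begin{equation} \label{eq:zeros}
\text{a vector of $\ker B$ with $r$ zero coordinates is zero.}
\end{equation}
In particular $\pi_{[r]}$ maps $\ker B$ bijectively onto $\RR^r$. Hence $\ker B$ is the column space of $U$ for some $A$. By \eqref{eq:zeros}, any $r$ rows of this $U$ are independent.

Let $y,(c_j)$ solve \eqref{eq:system}. Each row $b$ of $B$ is supported in some $\omega_j$, and $bU=0$, so
$$by=b(y+Uc_j)=0.$$
Thus $y \in \ker B$, and $y=0$ by \eqref{eq:zeros}. Finally, $\pi_{\omega_j}(Uc_j)=0$ and $\#\omega_j \ge r$ give $c_j=0$. \qed

\myparagraph{Proof of Proposition \ref{prp:relation}}
Choose $A$ so that the conclusion of Lemma \ref{lem:system} holds for all of $\Omega_{\J_1},\dots,\Omega_{\J_r}$. For $j \in \J_\nu$, let column $j$ of $W$ be the $\nu$th standard basis vector of $\RR^r$. The derivative of $X_t$ at $t=(A,W)$ in the direction $(\dot A,\dot W)$ is $\dot U W+U \dot W$, where
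$$\dot U=\begin{bmatrix} 0 \\ \dot A \end{bmatrix}=[y_1 \cdots y_r], \qquad \dot W=[c_1 \cdots c_n].$$
For $j \in \J_\nu$, column $j$ of this derivative is $y_\nu+Uc_j$. If the derivative vanishes on $\Omega$, then $y_\nu$ and $(c_j)_{j \in \J_\nu}$ solve \eqref{eq:system} for each $\nu$, so $\dot A=0$ and $\dot W=0$.

Hence the Jacobian of the observed entries of $X_t$ has rank $d$ at this point, and some $d$ of them, $f_1,\dots,f_d$, have an invertible Jacobian there. Apply Lemma \ref{lem:Jacobi} with $q$ the $(i,j)$ entry of $X_t$. This gives \eqref{eq:relation} at every $X_t$, with $a_D$ non-zero at some $X_t$. By (F1), the relation holds on all of $\M$. \qed

\myparagraph{Proof of Proposition \ref{prp:normals}}
Let $h_k$ be the normal on the column $\varphi_k$ of $\Phi$. By (F2) we may take $X=UW$ with $(A,W)$ generic. Then $W$ has rank $r$, every $h_k(X)$ is non-zero by (F1), and the conclusion of Lemma \ref{lem:system} holds for the pattern $\Phi$ itself.

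From $h_k(X)X=0$ we get $h_k(X)U=0$. The $(r+1) \times r$ matrix $\pi_{\varphi_k}(U)$ has rank $r$. So its columns span the whole hyperplane that $h_k(X)$ defines in the coordinates $\varphi_k$.

Let $X'$ be a completion and $z$ a column of $X'-X$. Since $h_k(X')=h_k(X)$, we have $h_k(X)z=0$ for all $k$. Write $z=y+Uc$ with $c=\pi_{[r]}(z)$, so that $\pi_{[r]}(y)=0$. Then $h_k(X)y=0$, so by the previous paragraph $\pi_{\varphi_k}(y+Uc_k)=0$ for some $c_k$. Lemma \ref{lem:system} gives $y=0$. Now $z=Uc$ vanishes at the $r$ or more observed rows of its column, and any $r$ rows of $U$ are independent. Hence $z=0$. \qed

\subsection{Proofs for \S\ref{section:main}}

\myparagraph{Proof of Theorem \ref{thm:finite}}
Fix one relation \eqref{eq:relation} for each position $(i,j)$. At a generic $X$, all their leading coefficients are non-zero. The $(i,j)$ entry of any completion is then a root of the non-zero polynomial $\sum_\ell a_\ell(X)s^\ell$ in the variable $s$. So each entry has finitely many possible values. \qed

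\myparagraph{Proof of Theorem \ref{thm:same}}
Let $\varphi$ be a column of the common SLMF. For each $\nu \in [r]$ pick $j_\nu \in \J_\nu$ with $\varphi \subseteq \omega_{j_\nu}$. Define the row vector $h$ by
$$h(X)z=\det \pi_\varphi\big([\,z \ \, x_{j_1} \cdots x_{j_r}]\big), \qquad z \in \RR^m.$$
It is zero outside $\varphi$. Its entries on $\varphi$ are, up to sign, $r \times r$ minors made of observed entries, and no such minor vanishes identically on $\M$. Also $h(X)X=0$ whenever $X$ has rank at most $r$. Thus $h$ is an observable normal on $\varphi$, and Proposition \ref{prp:normals} applies. \qed

\myparagraph{Proof of Theorem \ref{thm:unique}}
Let $\varphi$ be a column of the SLMF induced by $\Omega_{\J_{r+1}}$. Pick $j \in \J_{r+1}$ with $\varphi \subseteq \omega_j$, and pick $i \in \varphi$. Form $\Omega' \subset \Omega$ by shrinking $\omega_j$ to the $r$-element set $\varphi \setminus \{i\}$. With $\J_{r+1}$ merged into $\J_r$, the pattern $\Omega'$ satisfies the hypothesis of Theorem \ref{thm:finite}. So Proposition \ref{prp:relation} gives a polynomial
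$$P=\sum_{\ell=0}^D a_\ell\, x_{ij}^\ell$$
that vanishes on $\M$, where the $a_\ell$ are $\Omega'$-observable and $a_D$ is not identically zero on $\M$. Choose such a $P$ with $D$ least; necessarily $D \ge 1$. Put
$$h=\Big(\frac{\partial P}{\partial x_{1j}},\dots,\frac{\partial P}{\partial x_{mj}}\Big).$$

The polynomial $P$ is $\Omega$-observable and involves column $j$ only in the rows $\varphi$. So $h$ is $\Omega$-observable and zero outside $\varphi$. Since $(i,j) \notin \Omega'$, the $i$th entry of $h$ is $\sum_{\ell \ge 1} \ell a_\ell x_{ij}^{\ell-1}$. By the minimality of $D$, this is not identically zero on $\M$.

Finally, let $X \in \M$ and let $z$ be any column of $X$. Adding $sz$ to column $j$ does not increase the rank, so $P$ remains zero for all $s \in \RR$. Differentiating at $s=0$ gives $h(X)z=0$. Thus $h$ is an observable normal on $\varphi$, and Proposition \ref{prp:normals} applies. \qed

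\end{document}
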